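# The Limits of Divide-and-Conquer Learning inside a Convex Hypothesis Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer ERM averages $m$ estimators, each computed from $n$ samples in a common hypothesis space. We determine how much such an average can gain in regression when the covering numbers are polynomial, $\log\mathcal C(\mathcal H,\epsilon)\simeq\epsilon^{-1/h}$ with $h\ne1/2$. The local algorithm is arbitrary, provided that its output lies in $\mathcal H$. For $h>1/2$ and every convex hypothesis space, under a mild regularity condition on the targets, the worst-case risk is at least of order $(n\log m)^{-2h/(2h+1)}$. Thus $m$ processors are worth at most about $\log m$. An example shows that the logarithm can be gained. We also find the exact benefit of enlarging the space: for $m$ up to a small power of $n$, the rate of the pooled sample requires a dilation by a factor of order $\sqrt m$. For $h<1/2$, averaging gains only a constant factor.

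## I. Introduction

A simple way to learn from a sample that is too large for one machine is to split it. In divide-and-conquer empirical risk minimization (ERM), $N=mn$ independent observations are divided into blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. Given a loss $\ell$ and a hypothesis space $\mathcal H$, one computes
$$
\hat f_i\in\operatorname*{arg\,min}_{f\in\mathcal H}\frac1n\sum_{z\in\mathcal S_i}\ell(f,z),\qquad \bar f=\frac1m\sum_{i=1}^m\hat f_i .
$$

For kernel ridge regression, averaging attains the minimax rate of the pooled sample with polynomially many processors [2], [3]. Liu, Ding and Wang [1] proposed an extension to general losses and hypothesis spaces. When $\log\mathcal C(\mathcal H,\epsilon)\simeq\epsilon^{-1/h}$ and the local estimators are sufficiently diverse, they state the rate $N^{-2h/(2h+1)}$ for up to about $N^{h/(2h+1)}$ processors. Their examples include the square and logistic losses and bounded Sobolev and Besov classes.

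These two settings differ in one respect. The kernel results use a penalty tuned to $N$, which lets the norms of the local estimators grow with $m$. In [1], all local estimators stay in one bounded space. We show that this difference decides how much averaging can achieve. Our lower bounds hold for every class satisfying the assumptions and for every local algorithm with values in $\mathcal H$.

The contributions are as follows.

- **Result I.** Let $h>1/2$, and let $\mathcal H$ be convex with $\log\mathcal C(\mathcal H,\epsilon)\lesssim(\rho/\epsilon)^{1/h}$, where $\rho\ge1$ measures its size relative to the class of targets. If $\rho^2$ is at most $m$ and at most a small power of $n$, the worst-case risk is $\Omega\big(N_{\rm eff}^{-2h/(2h+1)}\big)$, where
$$
N_{\rm eff}=n\rho^2\log\Big(e+\frac{\min\{m,n\}}{\rho^2}\Big).\tag{1}
$$
- **Result II.** This bound is sharp, including the logarithm. It is attained by exponential weights on the vertices of random polytopes.
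- **Result III.** If $h<1/2$ and $\rho=1$, the worst-case risk is $\Omega\big(n^{-2h/(2h+1)}\big)$ for every $m$, even without convexity.

Section II states the results, Section III compares them with earlier work, and Section IV concludes. The proofs are in Section V.

## II. Main Results

Let $\mathbb P_X$ be the distribution of the inputs, and let $\|\cdot\|$ be the norm of $L^2(\mathbb P_X)$.

**Definition 1 (covering number).** For a subset $K$ of a Hilbert space, $\mathcal C(K,\epsilon)$ is the least number of closed balls of radius $\epsilon$ that cover $K$.

**Definition 2 (local learner).** A local learner is a measurable, possibly randomized map $T$ from $n$ observations to $\mathcal H$. It may depend on $n$, $m$, $\mathbb P_X$, the model and the class $\mathcal F$ of possible targets. Running it independently on the blocks gives $\bar f=\frac1m\sum_iT(\mathcal S_i)$, whose worst-case risk is
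$$
\mathcal R_m(T)=\sup_{f_*\in\mathcal F}\mathbb E\|\bar f-f_*\|^2 .
$$

### A. Assumptions

Fix constants $h>0$, $a\ge1$ and $\theta\in(0,1]$.

**Assumption 1 (model).** The inputs $x_i\sim\mathbb P_X$ and the noises $\gamma_i\sim N(0,1)$ are all independent, and
$$
y_i=\psi(f_*(x_i))+\gamma_i,
$$
where $\psi$ is continuously differentiable and $|\psi'|\le a$. The learner sees $x_i$, together with $y_i$ or a fixed function of $y_i$.

The choice $\psi(u)=u$ is Gaussian regression. Observing only the sign of $y_i$ gives binary labels. In particular, if $\Phi$ is the normal distribution function, then $\psi(u)=\Phi^{-1}(1/(1+e^{-u}))$ has bounded derivative and gives the logistic model.

When $f_*$ is the regression function, $\|\bar f-f_*\|^2$ is the excess risk for the square loss. In the logistic model with uniformly bounded classes, it is equivalent up to constants to the excess logistic risk.

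**Assumption 2 (targets).** The class $\mathcal F$ is compact and convex, and
$$
a^{-1}\epsilon^{-1/h}\le\log\mathcal C(\mathcal F,\epsilon)\le a\epsilon^{-1/h}\qquad(0<\epsilon\le1/a).
$$

**Assumption 3 (hypothesis space).** The space $\mathcal H$ is compact and convex, and for some $\rho\ge1$,
$$
\log\mathcal C(\mathcal H,\epsilon)\le a(\rho/\epsilon)^{1/h}\qquad(\epsilon>0).
$$

The setting of [1] corresponds to $\mathcal H=\mathcal F$ and $\rho=1$. The dilation $\mathcal H=\rho\mathcal F$ is another example, but $\mathcal H$ may have any convex shape.

**Assumption 4 (regular targets).** For all $f,f'\in\mathcal F$, $\|f-f'\|_\infty\le a\|f-f'\|^\theta$.

Suppose that $\mathbb P_X$ has a density on a cube that is bounded above and below. Then Assumption 4 holds for every class bounded in a Hölder norm, and hence for all Sobolev and Besov balls that embed in a Hölder space. It places no restriction on $\mathcal H$. For example, bounded monotone functions on an interval are covered by taking $\mathcal F$ to be the $1$-Lipschitz ones.

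### B. Risk Bounds

**Theorem 1.** *Let $h>1/2$ and let Assumptions 1–4 hold. There are $c>0$ and $n_0$, depending only on $(h,a,\theta)$, such that if $n\ge n_0$ and $\rho^2\le\min\{m,n^{\theta/8}\}$, then every local learner satisfies*
$$
\mathcal R_m(T)\ge c\,N_{\rm eff}^{-\frac{2h}{2h+1}} .
$$

The theorem has three consequences.

1. **A fixed space allows only $O(1)$ processors.** For $\rho=1$, the pooled rate $N^{-2h/(2h+1)}$ is impossible once $m\to\infty$. For $h=1$ and the value $m=N^{1/3}$ proposed in [1], the risk is at least $N^{-4/9}$ up to a logarithm, rather than $N^{-2/3}$.
2. **The space must grow like $\sqrt m$.** In the range of the theorem, the pooled rate requires $N_{\rm eff}\gtrsim N$, and hence $\rho^2\gtrsim m$.
3. **Bias alone is nearly of minimax order.** Letting $m\to\infty$ with $\rho=1$ shows that every $\mathcal H$-valued estimator has worst-case squared bias $\Omega\big((n\log n)^{-2h/(2h+1)}\big)$, whatever its variance.

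**Theorem 2.** *Let $h>1/2$ and $\theta=1-1/(2h)$. There are $a,C,n_0$ and $\omega\in(0,\theta/8]$, depending only on $h$, with the following property. Whenever $n\ge n_0$ and $1\le\rho^2\le\min\{m,n^\omega\}$, there are a regression model with labels $\pm1$, classes $\mathcal F\subset\mathcal H$ satisfying Assumptions 1–4, and a local learner such that*
$$
\mathcal R_m(T)\le C\,N_{\rm eff}^{-\frac{2h}{2h+1}} .
$$

The classes depend on $(n,m,\rho)$, but their constants in the assumptions do not. So Theorem 1 cannot be improved by more than a constant factor in this range.

### C. Risk Bounds without Convexity

For larger classes, even the logarithmic gain disappears.

**Theorem 3.** *Let $h<1/2$, and let Assumptions 1–3 hold with $\rho=1$, except that neither class need be convex. There is $c=c(h,a)>0$ such that, for all $n$ and $m$, every local learner satisfies*
$$
\mathcal R_m(T)\ge\sup_{f\in\mathcal F}\|\mathbb E_fT-f\|^2\ge c\,n^{-\frac{2h}{2h+1}} .
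$$

This is the usual minimax rate for a single block [4]. Table I summarizes the results.

**Table I.** Limits on the effective sample size $s$, where the risk is $s^{-2h/(2h+1)}$.

| Exponent | Hypothesis space | Order of the limit on $s$ | Source |
|---|---|---|---|
| $h>1/2$ | convex, $\rho=1$ | $n\log(e+\min\{m,n\})$, attained | Theorems 1, 2 |
| $h>1/2$ | convex, $\rho^2\le\min\{m,n^\omega\}$ | $N_{\rm eff}$, attained | Theorems 1, 2 |
| $h>1/2$ | convex, $\rho^2=m\le n^\omega$ | $N$, attained | Theorems 1, 2 |
| $h<1/2$ | any shape, $\rho=1$ | $n$ | Theorem 3 |

## III. Comparison with Related Work

The formal hypotheses of [1] use one Hilbert norm for the covering numbers and for the Lipschitz continuity and strong convexity of each loss. Under those hypotheses, stability already gives each processor expected excess risk $O(1/n)$, regardless of covering numbers [5]. The exponent $2h/(2h+1)$ is minimax in regression with $L^2$ covering numbers, which is where [1] takes its examples and its benchmark. We work in that setting. A loss that evaluates $f$ at a point is generally not Lipschitz in $L^2$, so our results do not contradict the formal statement of [1, Theorem 2]. They show that its conclusion does not extend to these applications, and that replacing ERM by another $\mathcal H$-valued algorithm cannot restore it.

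The closest lower bound for arbitrary estimators is due to Derumigny and Schmidt-Hieber [6]. For Sobolev balls in white noise, they prove a trade-off of the form $b^{1/h}V\gtrsim1/n$ between the worst-case bias norm $b$ and variance $V$. It forces rate-optimal local estimators to be biased. It does not limit divide-and-conquer learning in general, because it is compatible with $b^2\simeq V/m\simeq N^{-2h/(2h+1)}$ for every $m$. Inside a convex hypothesis space, inequality (5) below makes the variance cost of reducing the bias exponential instead of polynomial. The diversity in [1] has expectation $(m-1)/(2m)$ times the local variance, so this also quantifies what diversity can achieve.

Other results concern particular algorithms. Kur, Putterman and Rakhlin [7] show that the variance of least squares on convex classes is at most of minimax order under mild conditions. Banerjee, Durot and Sen [8] show that averaging isotonic estimators worsens their maximal pointwise risk. The bias and averaging of least squares in convex and Lipschitz regression are studied in [9]. Communication lower bounds such as [10] restrict the number of transmitted bits, whereas our processors transmit elements of $\mathcal H$ exactly.

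The proofs borrow several ideas. Lemma 1 is a version of the optimal $\sqrt{\log}$ mean-width bound of Paouris and Pathak [11] and Bizeul [12], with a second moment in place of the dimension. Its proof follows the stochastic localization method that goes back to Eldan and Lehec [13] and is used in [11]. It applies the method to a Gaussian measure restricted to a convex body, an object studied by Bobkov [14]. The integration by parts in Theorem 1 is the one behind the van Trees inequality [15]. Theorem 2 uses polytopes of Gluskin's type [16], and Theorem 3 uses a standard argument for the entropy of convex hulls [17].

To our knowledge, the rate (1), the lower bounds for arbitrary $\mathcal H$-valued learners, and the matching construction are new.

## IV. Conclusion

The covering numbers of a convex hypothesis space limit how nearly unbiased an estimator inside it can be. As a result, averaging inside a fixed space multiplies the effective sample size by at most a logarithm. A linear gain requires the space to grow like $\sqrt m$.

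Three questions are not settled here.

1. The exponent $h=1/2$ is covered by neither lower bound.
2. The example in Theorem 2 has $\mathcal H\ne\mathcal F$. We do not know whether the logarithm can be gained when $\mathcal H=\mathcal F$.
3. We have not optimized the range of $\rho$. For very large $\rho$, the randomness of the inputs may change the rate.

## V. Proof

We first describe the main idea and then prove the three theorems. The letters $c,C$ denote positive constants that depend only on $(h,a,\theta)$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, $U\otimes Z$ for the operator $z\mapsto\langle Z,z\rangle U$, and $s_j$ for the $j$th largest singular value, which is zero beyond the rank.

We use Maurey's lemma in the following form (see [17]). In a Hilbert space, every convex combination of vectors of norm at most $R$ is within $R/\sqrt j$ of an average of $j$ of them, with repetitions allowed.

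### A. The Key Idea

Put
$$
b=\sup_{f\in\mathcal F}\|\mathbb E_fT-f\|,\qquad V=\sup_{f\in\mathcal F}\mathbb E_f\|T-\mathbb E_fT\|^2 .
$$
Since the blocks are independent,
$$
\max\{b^2,V/m\}\le\mathcal R_m(T)\le b^2+V/m.\tag{2}
$$

We draw the target as a smooth function $f_g$ of a Gaussian vector $g$. If the bias is small, then $T$ is correlated with $g$ in many directions. When one block carries little information about $g$, integration by parts turns this into a much larger correlation with the noise. A random vector in a convex set with small covering numbers can have such a correlation only if its variance is exponentially large. Averaging can absorb only a factor $m$ of variance, which leads to $\log m$.

### B. Proof of Theorem 1

We need three lemmas.

**Lemma 1.** *Let $K$ be a compact symmetric convex subset of a Hilbert space, and let $k\ge1$ be an integer with $\log\mathcal C(K,\epsilon)\le k$. Let $U$ be a $K$-valued random vector, and let $Z$ be a finite-dimensional standard Gaussian vector on the same probability space. For every $\lambda\ge e$,*
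$$
\sqrt k\;s_k\big(\mathbb E[U\otimes Z]\big)\le C\Big(\epsilon\sqrt{\log\lambda}+\frac{(\mathbb E\|U\|^2)^{1/2}}{\lambda}\Big),
$$
*where $C$ is universal.*

*Proof.* Call this singular value $s_k$, and assume that it is positive. Project $U$ and $K$ onto the first $k$ left singular vectors, and $Z$ onto the first $k$ right singular vectors. We may then assume that everything lies in $\mathbb R^k$ and that $\mathbb E[UZ^\top]\succeq s_kI$. For every subspace $E$, with orthogonal projection $P_E$,
$$
\mathbb E\langle U,P_EZ\rangle\ge s_k\dim E.\tag{3}
$$

*Step 1: a nondegenerate measure on the polar body.* Let $B$ be the unit ball and $K'=K+\epsilon B$. The covering assumption gives $\operatorname{vol}K'\le(2e\epsilon)^k\operatorname{vol}B$. Put
$$
A=\epsilon\sqrt k\,(K')^\circ=\{x:\langle u,x\rangle\le\epsilon\sqrt k\text{ for all }u\in K'\}.
$$
The Bourgain–Milman inequality [18] states that $\operatorname{vol}K'\cdot\operatorname{vol}(K')^\circ\ge c^k(\operatorname{vol}B)^2$. Hence $\operatorname{vol}A\ge c^k$. Since $A\subset\sqrt kB$, its standard Gaussian measure is at least $e^{-C_0k}$, for a universal $C_0>0$.

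Let $\gamma_E$ be the standard Gaussian measure on a subspace $E$. Start from $E=\mathbb R^k$. Whenever a linear hyperplane $E'\subset E$ satisfies $\gamma_{E'}(A)\ge e^{2C_0}\gamma_E(A)$, replace $E$ by $E'$. Measures are at most one, so this stops with $\dim E\ge k/2$.

Let $X$ have law $\gamma_E$ conditioned on $A$. For a unit vector $v\in E$, the density of $\langle X,v\rangle$ is even and log-concave. Its maximum is therefore its value at zero,
$$
\frac{\gamma_{E\cap v^\perp}(A)}{\sqrt{2\pi}\,\gamma_E(A)}\le e^{2C_0}.
$$
It follows that $\operatorname{Cov}X\succeq2c_1I_E$ for a universal $c_1\in(0,1)$.

*Step 2: stochastic localization.* Observe the process $sX+W_s$, where $W$ is an independent Brownian motion in $E$. Let $\bar X_s$ and $\Gamma_s$ be the conditional mean and covariance of $X$ at time $s$. The localization equations (see [19]) are
$$
d\bar X_s=\Gamma_s\,d\beta_s,\qquad d\Gamma_s=\sum_iS_i\,d\beta_{i,s}-\Gamma_s^2\,ds .
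$$
Here $\beta$ is a Brownian motion in $E$, $\xi=X-\bar X_s$, and $S_i=\mathbb E_s[\xi_i\,\xi\xi^\top]$, with $\mathbb E_s$ denoting conditional expectation.

The conditional law has a log-concave density with respect to $\gamma_E$. By the Brascamp–Lieb inequality, it satisfies $\operatorname{Var}_s\varphi\le\mathbb E_s|\nabla\varphi|^2$ for smooth $\varphi$. In particular, $\Gamma_s\preceq I$. For a unit vector $v$, put $S_v=\sum_iv_iS_i$. Cauchy–Schwarz and the same inequality give
$$
\|S_v\|_{\rm HS}^2=\mathbb E_s\big[\langle\xi,v\rangle\langle S_v\xi,\xi\rangle\big]\le\big(4\mathbb E_s|S_v\xi|^2\big)^{1/2}\le2\|S_v\|_{\rm HS}.
$$
By the symmetry of third moments, $\sum_i|S_iv|^2=\|S_v\|_{\rm HS}^2$. Thus $\sum_iS_i^2\preceq4I$.

For symmetric matrices, the second derivative of $M\mapsto\operatorname{tr}e^M$ in the direction $S$ is at most $\operatorname{tr}(e^MS^2)$, by the Golden–Thompson inequality. Itô's formula therefore bounds the drift of $\operatorname{tr}e^{-\nu\Gamma_s}$ by $(\nu+2\nu^2)\operatorname{tr}e^{-\nu\Gamma_s}$, for any $\nu>0$. Hence
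$$
\mathbb E\operatorname{tr}e^{-\nu\Gamma_s}\le k\exp\big(-2c_1\nu+(\nu+2\nu^2)s\big).
$$
Let $Q_s$ be the spectral projection of $\Gamma_s$ onto its eigenvalues below $c_1$. Take $t=c_1^2/(64\log\lambda)$ and $\nu=c_1/(8t)$. Since $t\le c_1/2$, for all $s\le t$ we obtain
$$
\mathbb E\operatorname{tr}Q_s\le k\exp\big(-c_1\nu+(\nu+2\nu^2)t\big)\le ke^{-c_1\nu/4}=k/\lambda^2 .
$$

*Step 3: comparison with a Gaussian.* Let $Y_s=\int_0^sQ_u\,d\beta'_u$, where $\beta'$ is another independent Brownian motion in $E$. Then $\mathbb E|Y_t|^2\le tk/\lambda^2$. The martingale $\bar X_s+Y_s$ starts at zero and has covariance rate $\Gamma_s^2+Q_s\succeq c_1^2I_E$.

Let $\varphi$ be convex and Lipschitz on $E$, and put $w(s,x)=\mathbb E\varphi(x+c_1\sqrt{t-s}\,P_EZ)$. The drift of $w(s,\bar X_s+Y_s)$ is
$$
\tfrac12\operatorname{tr}\big((\Gamma_s^2+Q_s-c_1^2I)\nabla^2w\big)\ge0 .
$$
Consequently $\mathbb E\varphi(c_1\sqrt t\,P_EZ)\le\mathbb E\varphi(\bar X_t+Y_t)$.

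Apply this to $\varphi(x)=\sup_{u\in K}\{\langle u,x\rangle-\alpha|u|^2/2\}$, where $\alpha>0$. Since $\bar X_t\in A$, we have $\varphi(\bar X_t+Y_t)\le\epsilon\sqrt k+|Y_t|^2/(2\alpha)$. Therefore
$$
c_1\sqrt t\;\mathbb E\langle U,P_EZ\rangle\le\epsilon\sqrt k+\frac{tk}{2\alpha\lambda^2}+\frac\alpha2\mathbb E|U|^2 .
$$
Optimizing over $\alpha$ and using (3) with $\dim E\ge k/2$ proves the lemma. ∎

The next lemma is the usual local packing argument [4].

**Lemma 2.** *Under the covering bounds of Assumption 2, for every sufficiently small $r$, the class $\mathcal F$ contains an $r$-separated set of diameter at most $Cr$ and cardinality at least $\exp(cr^{-1/h})$.*

*Proof.* A maximal $r$-separated set has at least $\exp(r^{-1/h}/a)$ points. The class is covered by at most $\exp(r^{-1/h}/(2a))$ balls of radius $(2a^2)^hr$. Keep the points in the ball that contains the most. ∎

Convexity allows us to turn this packing into a smooth prior.

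**Lemma 3.** *Let $h>1/2$ and let Assumptions 2 and 4 hold. For sufficiently small $r$, put $\tau=r^{1+1/(2h)}$. There are an integer $k\in[cr^{-1/h},Cr^{-1/h}]$ and a smooth map $g\mapsto f_g$ from $\mathbb R^{2k}$ into a finite-dimensional subset of $\mathcal F$ such that:*

1. *$s_{2k}(\mathbb E[f_g\otimes g])\ge c\tau$ when $g$ is standard Gaussian;*
2. *the map is $C\tau$-Lipschitz into $L^2(\mathbb P_X)$;*
3. *$|\nabla_gf_g(x)|\le Cr^\theta$ for almost every $x$ and all $g$.*

*Proof.* Put $q=r^{-1/h}$, so that $\tau=r/\sqrt q=q^{-h-1/2}$. Fix a point $f^0$ of the packing in Lemma 2. Let $P$ be the convex hull of the packing, translated by $-f^0$. In the finite-dimensional span of $P$, let $G$ be standard Gaussian and let $\Pi$ be the metric projection onto $P$.

Sudakov's inequality [20] gives $\mathbb E\sup_{u\in P}\langle G,u\rangle\ge cr\sqrt q$. The point $\Pi(\sigma G)$ maximizes $\langle G,u\rangle-\|u\|^2/(2\sigma)$ over $P$. If $\sigma$ is a sufficiently large constant multiple of $\tau$, then
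$$
\mathbb E\langle G,\Pi(\sigma G)\rangle\ge cr\sqrt q-\frac{Cr^2}{\sigma}\ge\frac c2\,r\sqrt q .
$$

Gaussian integration by parts gives $\mathbb E[\Pi(\sigma G)\otimes G]=\sigma J$, where $J=\mathbb E\,D\Pi(\sigma G)$. The map $\Pi$ is $1$-Lipschitz and is the gradient of a convex function. So $J$ is symmetric, with eigenvalues $1\ge\alpha_1\ge\alpha_2\ge\dots\ge0$. The last display shows that $\sum_j\alpha_j\ge c_2q$ for a constant $c_2>0$.

For $j\ge q$, apply Lemma 1 at index $j$ with
$$
K=\mathcal F-\mathcal F,\qquad U=\Pi(\sigma G),\qquad\epsilon=Cj^{-h},\qquad\lambda=e(j/q)^h .
$$
Since $\|U\|\le Cq^{-h}$, this gives
$$
\alpha_j\le C(j/q)^{-h-1/2}\sqrt{\log(ej/q)} .
$$
Because $h>1/2$, there is a constant $C_2$ with $\sum_{j>C_2q}\alpha_j\le c_2q/2$. Among the remaining eigenvalues, those below $c_2/(4C_2)$ sum to at most $c_2q/4$. Hence at least $c_2q/4$ eigenvalues are at least $c_2/(4C_2)$.

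Let $k=\lfloor c_2q/8\rfloor$, and identify the span $E$ of the first $2k$ eigenvectors with $\mathbb R^{2k}$. Define
$$
f_g=f^0+\mathbb E_{g',g''}\,\Pi\Big(\sigma\Big(\frac{g+g'}{\sqrt2}+g''\Big)\Big),
$$
where $g'$ and $g''$ are independent standard Gaussians in $E$ and $E^\perp$. This map is smooth, and it takes values in $\mathcal F$ by convexity. It is $\sigma$-Lipschitz, and $\mathbb E[f_g\otimes g]=\sigma J|_E/\sqrt2$. This proves the first two claims.

Finally, $\nabla_gf_g(x)=\mathbb E[g'\,\Pi(\cdots)(x)]$. Its norm is at most $\sup_{u\in P}\|u\|_\infty\le Cr^\theta$, by Assumption 4. ∎

**Proof of Theorem 1.** Fix a small $r$. Draw $g$ as in Lemma 3, and draw one block $\mathcal S=(x_i,y_i)_{i\le n}$ with target $f_g$. Put $t_g=\mathbb E[T\mid g]\in\mathcal H$ and $M=\mathbb E[T\otimes g]$. We bound $s_k(M)$ from both sides.

*Lower bound.* By Bessel's inequality, $M-\mathbb E[f_g\otimes g]=\mathbb E[(t_g-f_g)\otimes g]$ has Hilbert–Schmidt norm at most $b$. Its $k$th singular value is thus at most $b/\sqrt k$. Weyl's inequality and Lemma 3 give $c\tau\le s_k(M)+b/\sqrt k$, and hence
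$$
cr\le b+\sqrt k\,s_k(M).\tag{4}
$$

*Upper bound.* Define
$$
v_i=\psi'(f_g(x_i))\nabla_gf_g(x_i),\qquad\zeta=\sum_i\gamma_iv_i,\qquad\Sigma=\sum_iv_iv_i^\top .
$$
The conditional density of $g$ given $\mathcal S$ is proportional to
$$
\exp\Big(-\tfrac12|g|^2-\tfrac12\sum_i\big(y_i-\psi(f_g(x_i))\big)^2\Big).
$$
Its logarithmic gradient is $\zeta-g$, and its gradient integrates to zero. Thus $\mathbb E[g\mid\mathcal S]=\mathbb E[\zeta\mid\mathcal S]$, so $M=\mathbb E[T\otimes\zeta]$.

Let $\Lambda=(\|\Sigma\|_{\rm op}+n\tau^2)^{1/2}$ and $\Lambda_*=(\mathbb E\Lambda^2)^{1/2}$. Given $g$ and the inputs, $\zeta$ has law $N(0,\Sigma)$. Draw $\zeta'\sim N(0,\Lambda^2I-\Sigma)$, conditionally independently of everything else. Then $Z=(\zeta+\zeta')/\Lambda$ is standard Gaussian and independent of $g$ and the inputs.

Both $\mathbb E[t_g\otimes\zeta]$ and $\mathbb E[(T-t_g)\otimes\zeta']$ vanish. Therefore
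$$
M=\Lambda_*\,\mathbb E[U\otimes Z],\qquad U=\Lambda_*^{-1}\,\mathbb E[\Lambda(T-t_g)\mid Z].
$$
Since $\Lambda$ is independent of $Z$ and $\mathbb E\Lambda\le\Lambda_*$, the vector $U$ lies in the symmetric convex set $\mathcal H-\mathcal H$. Conditional Cauchy–Schwarz gives $\mathbb E\|U\|^2\le V$. Assumption 3 gives $\log\mathcal C(\mathcal H-\mathcal H,C\rho r)\le k$. Lemma 1 and (4) now yield, for all $\lambda\ge e$,
$$
cr\le b+C\Lambda_*\Big(\rho r\sqrt{\log\lambda}+\frac{\sqrt V}{\lambda}\Big).\tag{5}
$$

To bound $\Lambda_*$, we use the matrix Chernoff inequality [21, Theorem 5.1.1]. For independent positive semidefinite $d\times d$ matrices $X_i$ of norm at most $R$, it gives
$$
\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EX_i\Big\|_{\rm op}+R\log d .
$$
By Lemma 3, $|v_i|^2\le Cr^{2\theta}$ and $\mathbb E[v_iv_i^\top\mid g]\preceq C\tau^2I$. Hence
$$
\Lambda_*^2\le C\big(n\tau^2+r^{2\theta}\log(1/r)\big).
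$$

*Choice of parameters.* Let $L$ be the logarithm in (1). Set $r=(DN_{\rm eff})^{-h/(2h+1)}$, where the constant $D\ge1$ will be fixed below. Then $n\tau^2=1/(D\rho^2L)$, while $r^{2\theta}\log(1/r)\le Cr^\theta\le Cn^{-\theta/4}$. Since $\rho^2\le n^{\theta/8}$, for all sufficiently large $n$ we have
$$
\Lambda_*\le\frac{C}{\rho\sqrt{DL}},
$$
with $C$ independent of $D$.

If $m\le n$, take $\lambda=e\sqrt m/\rho$. Then $\log\lambda\le2L$, and (5) gives
$$
cr\le b+Cr/\sqrt D+C\sqrt{V/m}.
$$
If $m>n$, take $\lambda=en$, so that $\log\lambda\le CL$. Assumption 3 implies that $\mathcal H$ lies in one ball of radius $C\rho$, so $V\le C\rho^2$. Then (5) gives
$$
cr\le b+Cr/\sqrt D+C/n .
$$
Here $1/n=o(r)$, because $r\ge(DN_{\rm eff})^{-1/2}$.

Fix $D$ large enough to absorb the middle terms, and then take $n_0$ large. In both cases, (2) gives $\mathcal R_m(T)\ge cr^2$. ∎

### C. Proof of Theorem 2

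We first construct a small set of sign vectors on which exponential weighting is almost linear. Below, $\operatorname{av}$ denotes an average, and $\tanh$ acts coordinatewise.

**Lemma 4.** *Let $k\ge1$ be an integer, let $q,\rho\ge1$, and put $M=\lceil ke^{30q}\rceil$. There is a list $\mathcal D=(\pm v_1,\dots,\pm v_M)$ in $\{\pm1\}^k$ such that*
$$
\operatorname{av}_{v\in\mathcal D}vv^\top\preceq CI\tag{6}
$$
*and, whenever $|z|^2\le q$ and $\max_{v\in\mathcal D}|\langle v,z\rangle|\le10q$,*
$$
\left|\frac{\rho\operatorname{av}_vv\,e^{\langle v,z\rangle/\rho}}{\operatorname{av}_ve^{\langle v,z\rangle/\rho}}-\rho\tanh(z/\rho)\right|\le Ce^{-q}.\tag{7}
$$

*Proof.* Draw $v_1,\dots,v_M$ independently and uniformly. An $M\times k$ random sign matrix has operator norm at most $C(\sqrt M+\sqrt k)$ with probability at least $3/4$ [20]. This gives (6).

Let $\tilde u$ be $u$ clipped to $[-10q,10q]$, and put $\chi_1(u)=\rho\sinh(\tilde u/\rho)$ and $\chi_0(u)=\cosh(\tilde u/\rho)$. Both functions are bounded by $e^{10q}$ and are $e^{10q}$-Lipschitz. For admissible $z$, the numerator and denominator in (7) are
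$$
\operatorname{av}_iv_i\chi_1(\langle v_i,z\rangle)\qquad\text{and}\qquad\operatorname{av}_i\chi_0(\langle v_i,z\rangle).
$$

For fixed $z$ and a unit vector $w$, the variables $\langle v_i,w\rangle\chi_1(\langle v_i,z\rangle)$ and $\chi_0(\langle v_i,z\rangle)$ have sub-Gaussian norm at most $Ce^{10q}$. Take an $e^{-14q}$-net of $\{|z|^2\le q\}$ and a $1/2$-net of the unit sphere. There are at most $e^{Ckq}$ pairs of net points. By a union bound, with probability at least $3/4$, both averages are within
$$
Ce^{10q}\sqrt{kq/M}\le Ce^{-4q}
$$
of their expectations at every net point $z$.

Fix an outcome for which this bound and (6) both hold. By (6) and Cauchy–Schwarz, both averages are $Ce^{10q}$-Lipschitz in $z$, as are their expectations. The bound $Ce^{-4q}$ therefore extends to the whole ball.

For $X=\langle v_1,z\rangle$ we have $\mathbb Ee^{4|X|}\le2e^{8q}$. Removing the clipping thus changes each expectation by at most
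$$
\big(\mathbb Ee^{2|X|}\mathbf 1_{|X|>10q}\big)^{1/2}\le2e^{-6q}.
$$
Without clipping, the expected denominator is $\prod_j\cosh(z_j/\rho)$, and the expected numerator is this product times $\rho\tanh(z/\rho)$. The denominator in (7) is at least one, and $|\rho\tanh(z/\rho)|\le\sqrt q$. This proves (7). ∎

**Proof of Theorem 2.**

*Step 1: the targets.* Let $\mathbb P_X$ be uniform on $[0,1]$. Identify a function with its coefficients in the Walsh basis $(\phi_j)_{j\ge1}$, whose members take the values $\pm1$. Level $l\ge0$ consists of the indices $2^l\le j<2^{l+1}$. Put
$$
k_l=2^l,\qquad r_l=k_l^{-h},\qquad t_l=c_0k_l^{-h-1/2},
$$
where $c_0\le1/2$ is chosen so that $\sum_lk_lt_l=1/2$.

Let $L$ be the logarithm in (1), and let $L_0=\max\{1,\eta L\}$. The small constants $\eta$ and $\omega$ are fixed in Step 4, and the constants before that choice do not depend on them. Let $l_0$ and $l_1$ be the largest integers with
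$$
k_{l_0}^{2h+1}\le n\rho^2,\qquad k_{l_1}^{2h+1}\le n\rho^2L_0 .
$$
For small $\omega$ and large $n$, we have $k_{l_1}\le\sqrt n$ and $r_{l_1}^2\ge1/n$.

Call the levels $l_0<l\le l_1$ *middle levels*. For each of them, put $q_l=1+(h+1)(l_1-l)$. Since $l_1-l_0\le1+\log_2L_0$, the middle levels satisfy
$$
q_l\le CL_0,\qquad\frac{q_l}{n\rho^2t_l^2}\le CL_0,\qquad e^{-q_l}r_l\le2^{l-l_1}r_{l_1},\qquad k_l\ge n^{\frac1{2h+1}} .\tag{8}
$$
Let $\mathcal D_l$ be the list from Lemma 4 for $(k_l,q_l,\rho)$, and set
$$
\Theta_l=\Big\{w\in[-1,1]^{k_l}:\sqrt{q_l/k_l}\,|\langle v,w\rangle|\le10q_l\text{ for all }v\in\mathcal D_l\Big\}.
$$
At all other levels, let $\Theta_l=[-1,1]^{k_l}$. Define $\mathcal F=\prod_lt_l\Theta_l$.

Every $f\in\mathcal F$ satisfies $|f|\le1/2$. We use labels $y\in\{\pm1\}$ with $\mathbb E[y\mid x]=f(x)$. This is Assumption 1 with only the sign observed, for $\psi(u)=\Phi^{-1}((1+u)/2)$ on $[-1/2,1/2]$, extended linearly.

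Šidák's inequality [22] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So at a middle level, the Gaussian measure of $\Theta_l$ is at least
$$
0.68^{k_l}\big(1-2e^{-50q_l}\big)^{\lceil k_le^{30q_l}\rceil}\ge2^{-k_l}.
$$
Thus $\operatorname{vol}\Theta_l\ge1$ at every level. Comparing volumes gives $\log\mathcal C(\mathcal F,cr_l)\ge k_l$, which is the lower bound in Assumption 2.

For $u\in\mathcal F-\mathcal F$, splitting the expansion at level $j$ gives $\|u\|_\infty\le2^{j/2}\|u\|+C2^{j(1/2-h)}$. Choosing $2^{-jh}\simeq\|u\|$ proves Assumption 4.

*Step 2: the hypothesis space.* Let $B_l$ be the unit ball of $\mathbb R^{k_l}$. At the middle levels, put $\kappa_l=\sqrt{q_l/k_l}/t_l$ and
$$
\mathcal H_l=3\rho r_lB_l+\frac{\rho}{\kappa_l}\operatorname{conv}\mathcal D_l .
$$
At all other levels, put $\mathcal H_l=3\rho r_lB_l$. Then $\mathcal H=\prod_l\mathcal H_l$ is compact and convex, and it contains $\mathcal F$.

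The vertices of the polytope in $\mathcal H_l$ have norm at most $\rho r_l\sqrt{k_l/q_l}$. If $\lambda\ge\sqrt{k_l/q_l}$, one ball of radius $\lambda\rho r_l$ covers the polytope. For smaller $\lambda\ge1$, use Maurey's lemma with $j=\lceil k_l/(q_l\lambda^2)\rceil\le2k_l/(q_l\lambda^2)$. The logarithm of the number of possible averages is at most
$$
j\log\big(e(1+|\mathcal D_l|/j)\big)\le\frac{Ck_l(q_l+\log\lambda)}{q_l\lambda^2}.
$$
Together with the volume bound for covering a ball, this gives, at every level,
$$
\log\mathcal C(\mathcal H_l,4\lambda\rho r_l)\le
\begin{cases}Ck_l\lambda^{-2}\log(e\lambda),&\lambda\ge1,\\ Ck_l\log(e/\lambda),&\lambda<1.\end{cases}
$$

Fix $0<\nu<h-1/2$. For an integer $J\ge0$, use $\lambda=2^{-\nu|l-J|}r_J/r_l$ at level $l$. The radii sum to at most $C\rho r_J$. The logarithms sum to at most $C2^J$, because $2(h-\nu)>1$. Also, $\mathcal H$ lies in a ball of radius $C\rho$. This proves Assumption 3. The same computation for $\prod_lr_lB_l\supset\mathcal F$ proves the upper bound in Assumption 2.

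*Step 3: the learner at a middle level.* We omit the index $l$. Let $\xi_i\in\{\pm1\}^k$ have coordinates $y_i\phi_j(x_i)$, for $j$ in this level. Then $\mathbb E\xi_i\xi_i^\top=I$, and $\mathbb E\xi_i$ is the true coefficient vector. Write that vector as $z/\kappa$. By the definition of $\Theta_l$, the vector $z$ is admissible in Lemma 4, and $|z_j|\le\sqrt{q/k}$.

For $v\in\mathcal D$, define
$$
W_v=\prod_{i=1}^n\Big(1+\frac{\kappa\langle v,\xi_i\rangle}{n\rho}\Big),\qquad P=\rho\operatorname{av}_vvW_v,\qquad Q=\operatorname{av}_vW_v .
$$
At this level, the learner outputs
$$
T_l=\frac{P}{\kappa\max\{Q,1\}} .
$$
By (8), $\kappa k/(n\rho)\le C\sqrt{kL_0/n}<1$ for large $n$. So the weights are positive, and $T_l\in(\rho/\kappa)\operatorname{conv}\mathcal D\subset\mathcal H_l$.

Put $\alpha_v=\langle v,z\rangle/\rho$, so that $|\alpha_v|\le10q$. Independence gives
$$
\mathbb EW_v=\Big(1+\frac{\alpha_v}n\Big)^n,\qquad
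\mathbb EW_vW_{v'}=\Big(1+\frac{\alpha_v+\alpha_{v'}}n+\frac{\kappa^2\langle v,v'\rangle}{n^2\rho^2}\Big)^n .
$$
By (8), $\kappa^2/(n\rho^2)\le CL_0/k$. The mean value theorem then gives
$$
|\operatorname{Cov}(W_v,W_{v'})|\le e^{CL_0}\Big(\frac{|\langle v,v'\rangle|}k+\frac1n\Big).
$$
From (6), we have $\operatorname{av}_{v,v'}\langle v,v'\rangle^2\le Ck$ and $|\mathbb EP|\le C\rho e^{10q}$. Averaging the covariance bound yields
$$
\operatorname{Var}Q\le e^{CL_0}k^{-1/2},\qquad\mathbb E|P|^2\le\rho^2e^{CL_0}.\tag{9}
$$

Since $\mathcal D$ is symmetric, $\mathbb EQ\ge\operatorname{av}_v(1+\alpha_v)=1$. Hence
$$
\Big|\frac1{\max\{Q,1\}}-\frac1{\mathbb EQ}\Big|\le|Q-\mathbb EQ| .
$$
By (9) and Cauchy–Schwarz,
$$
\big|\kappa\,\mathbb ET_l-\mathbb EP/\mathbb EQ\big|\le\rho e^{CL_0}k^{-1/4}.
$$
By (6), replacing each $(1+\alpha_v/n)^n$ by $e^{\alpha_v}$ changes $\mathbb EP/\mathbb EQ$ by at most $\rho e^{CL_0}/n$. The resulting ratio is the one in (7). Finally, $|\rho\tanh(z/\rho)-z|\le q^{3/2}/k$ and $1/\kappa\le r_l$. Altogether,
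$$
|\mathbb ET_l-z/\kappa|\le r_l\big(Ce^{-q}+\rho e^{CL_0}k^{-1/4}\big),\qquad\mathbb E|T_l|^2\le\rho^2e^{CL_0}r_l^2 .\tag{10}
$$

*Step 4: the total error.* We have $e^{CL_0}\le e^C(e+\min\{m,n\}/\rho^2)^{C\eta}$. By (8), we can therefore fix $\eta$ and $\omega$ so small that, for large $n$,
$$
\rho e^{CL_0}k_l^{-1/4}\le e^{-q_l}
$$
at every middle level. Since $\sum_{l>l_0}r_l^2\le CL_0r_{l_1}^2$, a sufficiently small $\eta$ also ensures that
$$
\rho^2e^{CL_0}\sum_{l>l_0}r_l^2\le C'mr_{l_1}^2 .
$$
By (8) and (10), the middle levels then have total squared bias $O(r_{l_1}^2)$ and total variance $O(mr_{l_1}^2)$.

At the levels above $l_1$, the learner outputs zero. Their squared bias is at most $\sum_{l>l_1}r_l^2\le Cr_{l_1}^2$.

The levels $l\le l_0$ contain $d<2k_{l_0}\le n$ coordinates. Let $\mu$ be the true coefficient vector on these coordinates, and let $\bar\xi$ be the sample mean of $(y_i\phi_j(x_i))_{j\le d}$. The learner outputs the metric projection of $\bar\xi$ onto $\prod_{l\le l_0}\mathcal H_l$.

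Each summand has covariance at most $I$ and lies within $2\sqrt d$ of $\mu$. Therefore
$$
\mathbb E|\bar\xi-\mu|^2\le\frac dn,\qquad\operatorname{Var}|\bar\xi-\mu|^2\le\frac{16d^2}{n^3}+\frac{2d}{n^2}\le\frac{18d}{n^2}.
$$
By Chebyshev's inequality, outside an event of probability at most $18/d$ we have $|\bar\xi-\mu|^2\le2d/n\le4\rho^2r_{l_0}^2$. In that case the projection does not move $\bar\xi$, and in all cases it moves $\bar\xi$ by at most $|\bar\xi-\mu|$. Cauchy–Schwarz bounds the squared bias by $18/n\le18r_{l_1}^2$. The variance is at most
$$
d/n\le2\rho^2L_0r_{l_1}^2\le Cmr_{l_1}^2 .
$$

Adding the three groups of levels and using (2), we obtain
$$
\mathcal R_m(T)\le Cr_{l_1}^2\le CN_{\rm eff}^{-2h/(2h+1)}.\qquad∎
$$

### D. Proof of Theorem 3

Put $p=1/h>2$. Let $r$ be small, and let $\delta_l=2^lDr$ for $l\ge0$, where the constant $D\ge1$ is chosen below. Let $Q_l$ map each point of $\mathcal H$ to a nearest center of a minimal $\delta_l$-cover. For large $l$, this cover has one center. Thus $Q_0(T)$ is a fixed vector plus a finite sum of increments $Q_l(T)-Q_{l+1}(T)$. The $l$th increment takes at most $\exp(2a\delta_l^{-p})$ values, all of norm at most $3\delta_l$.

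Choose $\epsilon_l=cr2^{-l(p-2)/4}$ with $\sum_l\epsilon_l\le r/8$. By Maurey's lemma, the possible expectations of the $l$th increment are covered by $\exp(C\delta_l^{2-p}/\epsilon_l^2)$ balls of radius $\epsilon_l$. Summing over $l$ gives
$$
\log\mathcal C\big(\{\mathbb E_fQ_0(T):f\in\mathcal F\},\,r/8\big)\le CD^{2-p}r^{-p}\sum_{l\ge0}2^{-l(p-2)/2}\le CD^{2-p}r^{-p}.
$$

Fix $D$ so large that this is at most half the lower bound on the log-cardinality of the packing in Lemma 2. By the pigeonhole principle, there are a subset $\mathcal P$ of the packing and a vector $u$ such that
$$
\log|\mathcal P|\ge cr^{-p},\qquad\|\mathbb E_fQ_0(T)-u\|\le r/8\quad\text{for all }f\in\mathcal P .
$$

Suppose that $b\le r/8$. Run the learner on $J=\lceil256D^2\rceil$ independent blocks, with outputs $T_1,\dots,T_J$, and form
$$
\tilde f=u+\frac1J\sum_{j=1}^J\big(T_j-Q_0(T_j)\big).
$$
For $f\in\mathcal P$, this estimator has bias at most $r/4$ and variance at most $D^2r^2/J\le r^2/256$. Hence $\|\tilde f-f\|\le3r/8$ with probability at least $3/4$. On that event, $f$ is the unique nearest point of $\mathcal P$ to $\tilde f$.

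By Assumption 1 and the diameter bound in Lemma 2, the Kullback–Leibler divergence between the laws of the $Jn$ observations under any two members of $\mathcal P$ is at most $CJnr^2$. Fano's inequality gives
$$
\tfrac34\,cr^{-p}\le CJnr^2+\log2 .
$$
This is false for $r=c'n^{-1/(p+2)}$ when $c'$ is a sufficiently small constant. For that value of $r$, we conclude that $b>r/8$. Since $2/(p+2)=2h/(2h+1)$, the theorem follows from (2). ∎
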